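# Surrogate Outcomes and Derivability: A Complete Polynomial-Time Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments often report only the conditional distribution of a few outcomes given their ancestors. Tikka and Karvanen gave a sufficient condition for recovering a causal effect from such surrogate outcomes and observational data. We give a graphical condition that is necessary and sufficient for the effect to be derivable by do-calculus, and an algorithm that checks it and constructs the derivation in polynomial time. When the condition fails, no smooth function of the available distributions equals the effect. If at most one experimental outcome is reported in each c-component, failure also implies non-identifiability. An example with a single experiment shows that this restriction cannot be dropped.

*Keywords:* Causality, c-component, Completeness, do-calculus, Experiment, Identifiability.

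## 1. Introduction

A causal effect is identifiable when a causal graph and the available distributions determine it. If the only input is the observational distribution, identifiability is equivalent to the absence of a hedge, and a derivation by do-calculus [2] can be found in polynomial time [3, 4, 5]. Similar characterizations are known for experiments that record all variables [6, 7, 8] and for experiments that report the joint distribution of an ancestral set [9].

Tikka and Karvanen [1] studied experiments that report the distribution of some *surrogate outcomes* given their ancestors, but not the distribution of those ancestors. Their main result [1, Theorem 3.1] states that an effect is identifiable if their algorithm TRSO succeeds. They also showed that TRSO misses effects that do-calculus can derive. In their simulation it found 88% of the effects found by exhaustive search.

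Later methods accept more general inputs. Do-search [10] explores the rules of do-calculus in a space of exponential size. The algorithms of Lee and Shpitser [9] accept conditional inputs, but their completeness theorem concerns ancestral marginals. Lee and Bareinboim [11] give a sufficient criterion for arbitrary marginals. For such marginals, Kivva, Novik and Kiyavash [12] recently showed that an identifiable effect need not be derivable, so the two notions must be kept apart.

An example shows what is special about conditional inputs. Consider the graph
$$X_1\to L\to W\to X_2\to Y,\qquad X_1\to Y,\qquad X_1\leftrightarrow L\leftrightarrow W\leftrightarrow Y\leftrightarrow X_1,$$
with inputs $P(v)$, $P(w\mid \mathrm{do}(x_1),l)$ and $P(y\mid \mathrm{do}(x_1),l,w,x_2)$. The experiments cannot be completed to joint distributions, because $P(l\mid \mathrm{do}(x_1))$ is not identifiable. Nevertheless, for every $l$,
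$$P(y\mid \mathrm{do}(x_1,x_2))=\sum_w P(y\mid \mathrm{do}(x_1),l,w,x_2)\,P(w\mid \mathrm{do}(x_1),l).$$
We cannot sum over $L$, but summing over $W$ disconnects it from $Y$. Which sums are possible in one experiment thus depends on what the others provide.

In this paper we describe this dependence by a set of *frozen* vertices for each input. This leads to a generalized hedge criterion and a polynomial-time algorithm that succeeds exactly when a do-calculus derivation exists. The algorithm therefore solves every surrogate outcome query that TRSO or exhaustive search can solve. For a class of queries that includes the introductory example of [1], it also decides identifiability.

## 2. Notation and definitions

Let $G$ be a semi-Markovian graph with $n$ vertices and $e$ edges. We number the vertices along a topological ordering, so that $V=\{1,\dots,n\}$. The values of $S\subseteq V$ are written $v_S$, and $G[S]$ is the induced subgraph. The sets $\mathrm{Pa}(S)$, $\mathrm{An}(S)$ and $\mathrm{De}(S)$ include $S$. We omit braces around singletons.

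A *model* has finite observed state spaces and satisfies $P(v)>0$. It has a latent variable for each bidirected edge and private noise at each vertex, all mutually independent. Its mechanisms may ignore some of their arguments.

**Definition 2.1** (Surrogate outcome query [1]). A query consists of $G$, an effect $P(y\mid\mathrm{do}(x))$, and pairs $(Z_k,W_k)$ of disjoint sets. Here $Z_k\subseteq\mathrm{An}(W_k)$, $W_k\subseteq\mathrm{De}(Z_k)$, and each vertex of $\mathrm{An}(W_k)\setminus W_k$ is an ancestor of every member of $W_k$. The available distributions are $P(v)$ and, for each $k$ and each nonempty $Z\subseteq Z_k$,
$$P(w_k\mid\mathrm{do}(z),l),\qquad L=\mathrm{An}(W_k)_{G[V\setminus Z]}\setminus W_k .$$

Allowing $Z=\emptyset$, as in [1], adds nothing to $P(v)$. We work with a larger class of inputs, which need not contain $P(v)$ or all subexperiments.

**Definition 2.2** (Ordered information set). A finite set $\mathcal I$ of distributions $P(w\mid\mathrm{do}(z),l)$ is *ordered* if, in each of them, $W\cup L$ contains its ancestors in $G[V\setminus Z]$ and every vertex of $L$ is smaller than every vertex of $W$. We write $N$ for the sum of $|W|$ over $\mathcal I$.

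The information in Definition 2.1 is ordered under every topological ordering.

**Definition 2.3.** A quantity is

- *identifiable* if models that agree on $\mathcal I$ agree on it;
- *smoothly identifiable* if, for each choice of state spaces, it is a $C^\infty$ function of the entries of $\mathcal I$, defined on an open set containing their values in all models;
- *derivable* if do-calculus, marginalization, conditioning and the chain rule express it in terms of $\mathcal I$.

A derivation produces sums, products and quotients with nonzero denominators. Hence derivability implies smooth identifiability, which implies identifiability.

Put $Q[S]=P(v_S\mid\mathrm{do}(v_{V\setminus S}))$. A *sink* of $S$ is a member with no child in $S$. The following facts are due to Tian and Pearl [3] and follow from do-calculus [5].

- **(Q1)** $Q[\emptyset]=1$, and $Q[S]$ depends only on $v_{\mathrm{Pa}(S)}$.
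- **(Q2)** $\sum_{v_i}Q[S]=Q[S\setminus i]$ for every sink $i$ of $S$.
- **(Q3)** $Q[S\cup S']=Q[S]Q[S']$ if $S$ and $S'$ are disjoint and no bidirected edge joins them.

A *cell* is a nonempty set $T$ such that $G[T]$ is connected by bidirected edges. Its *top* is its largest vertex. Let $C_i(S)$ be the vertex set of the c-component of $G[S]$ that contains $i$. For $j\in S$ we write
$$S_{\le j}=S\cap\{1,\dots,j\},\qquad S^j=C_j(S_{\le j}).$$
Note that $(S^j)^k=S^k$ for $k\in S^j$.

For a sink $i$ of $S$, let
$$q(i\mid S)=Q[S]/Q[S\setminus i]=P(v_i\mid \mathrm{do}(v_{V\setminus S}),v_{S\setminus i}).$$
For a cell $T$ with top $m$, put $q_T=q(m\mid T)$. Then (Q1)–(Q3) give
$$q(i\mid S)=q(i\mid C_i(S)),\qquad Q[S]=\prod_{j\in S}q_{S^j}.\tag{1}$$
For distinct sinks $i,j$ of $S$ they also give a form of arc reversal [13]:
$$q(j\mid S\setminus i)=\sum_{v_i}q(j\mid S)\,q(i\mid S\setminus j),\qquad q(i\mid S)=\frac{q(j\mid S)\,q(i\mid S\setminus j)}{q(j\mid S\setminus i)}.\tag{2}$$

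A member of an ordered information set satisfies
$$P(w\mid\mathrm{do}(z),l)=\frac{Q[W\cup L]}{Q[L]}=\prod_{j\in W}q_{(W\cup L)^j},$$
and each factor is obtained from it by marginalization and conditioning. We call the cells $(W\cup L)^j$, $j\in W$, *input cells*, and write $\mathcal D$ for the set of all of them. In each part of Definition 2.3 we may replace $\mathcal I$ by $(q_D)_{D\in\mathcal D}$.

## 3. Identifying surrogate outcome queries using frozen vertices

By (2), summing a sink out of $q_D$ requires the conditional distribution of that sink. The next definition records where this distribution is missing. It is recursive in the top $m$.

**Definition 3.1** (Frozen vertices and available cells). For an input cell $D$ with top $m$, the set of *frozen* vertices is
$$F(D)=\bigcup\{D^j: j\in D\setminus m,\ D^j\text{ is not available}\}.$$
Let $T\subseteq D$ be a cell with top $m$. An *obstruction* for $T$ in $D$ is a cell $R$ with $T\subsetneq R\subseteq D$ whose sinks all lie in $T\cup F(D)$. A cell $T$ is *available* if some input cell with the same top contains $T$ and contains no obstruction for it.

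If $L=\emptyset$ in every input, no vertex is frozen and obstructions play the role of ordinary hedges. The following algorithm checks the definition.

**Algorithm 1** (SOID). The input is $X$, $Y$, $G$ and an ordered information set $\mathcal I$.

1. Compute $\mathcal D$.
2. For each $D\in\mathcal D$, in order of increasing top $m$, let $F(D)$ be the union of the cells $D^j$, $j\in D\setminus m$, for which TEST$(D^j)$ is false.
3. Let $A=\mathrm{An}(Y)_{G[V\setminus X]}$. If TEST$(A^j)$ is false for some $j\in A$, return FAIL.
4. Return $\sum_{v_{A\setminus Y}}\prod_{j\in A}q_{A^j}$, computing the factors by (2) along the successful tests.

The function TEST$(T)$ takes a cell $T$ with top $m$.

5. For each $D\in\mathcal D$ with top $m$ and $T\subseteq D$, set $S=D$ and run the following loop: while $S$ has a sink $i\notin T\cup F(D)$, replace $S$ by $C_m(S\setminus i)$.
6. Return true if one of these loops ends with $S=T$, and false otherwise.

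**Theorem 3.1.** *Let $\mathcal I$ be an ordered information set, for instance that of a surrogate outcome query, and let $A=\mathrm{An}(Y)_{G[V\setminus X]}$. The following are equivalent.*

1. *Every cell $A^j$, $j\in A$, is available.*
2. *SOID succeeds.*
3. *$P(y\mid\mathrm{do}(x))$ is derivable.*
4. *$P(y\mid\mathrm{do}(x))$ is smoothly identifiable.*

*SOID decides these conditions in time $O(N^2n(n+e))$. When they hold, it gives a derivation with $O(N^2n^2)$ applications of (2).*

**Theorem 3.2.** *Suppose in addition that $P(v)\in\mathcal I$ and that each c-component of $G$ contains at most one input cell other than $V^1,\dots,V^n$. Then $P(y\mid\mathrm{do}(x))$ is identifiable if and only if SOID succeeds.*

A surrogate outcome query meets this hypothesis if each $Z_k$ is a single vertex, the $W_k$ are disjoint, and no two outcomes share a c-component.

In the example of Section 1, the experimental input cells are $\{L,W\}$ and $D=\{L,W,Y\}$. The cell $\{L\}$ is unavailable because of the obstruction $\{X_1,L\}$, so $F(D)=\{L\}$. TEST$(\{Y\})$ deletes $W$ and reaches $\{Y\}$, which gives the stated formula. Without the experiment on $W$, both $L$ and $W$ are frozen, and the effect is not identifiable by Theorem 3.2.

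SOID also solves the example in [1, Section 5] on which TRSO fails. The required cells there are $\{Y_1\}$, $\{Y_1,Z\}$ and $\{Y_1,Z,Y_2\}$, and all three are input cells.

## 4. Correctness of the algorithm

A *step* from a cell $S$ with top $m$ deletes a sink $i\ne m$ and passes to $C_m(S\setminus i)$.

**Lemma 4.1.** *Let $T\subseteq D$ be cells with the same top, where $D\in\mathcal D$. If $T$ has no obstruction in $D$, the loop on line 5 ends at $T$. Otherwise no sequence of steps deleting vertices outside $F(D)$ leads from $D$ to $T$.*

*Proof.* The loop preserves $T\subseteq S$. At its end all sinks of $S$ lie in $T\cup F(D)$, so $S$ is either $T$ or an obstruction.

Now let $R$ be an obstruction. A sequence of the stated kind deletes no vertex of $T\cup F(D)$. While $R\subseteq S$, a sink of $S$ that lies in $R$ is a sink of $R$, so it is not deleted. As $R$ is a cell containing the top, it stays inside $S$ throughout, and $T$ is not reached. ∎

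By induction on the top, line 2 therefore computes $F(D)$ correctly and TEST decides availability.

Call a sink $i$ of a set $S$ *free in $S$* if every cell $S^j$ containing $i$ is available. A step from a cell $S$ with top $m$ is *free* if the deleted vertex is free in $S\setminus m$. The next lemma explains why $F(D)$ never has to be recomputed during a loop.

**Lemma 4.2.** *A cell is available if and only if it is obtained from an input cell by a sequence of free steps.*

*Proof.* We use induction on the top $m$. Fix an input cell $D$ with top $m$, and let $S$ be obtained from $D$ by steps deleting vertices outside $F(D)$. By Lemma 4.1, it suffices to show that a sink $i\neq m$ of $S$ is free in $S\setminus m$ exactly when $i\notin F(D)$.

We claim that for every $j\in D\setminus m$:

- (a) if $D^j$ is unavailable, it is contained in $S$ or disjoint from $S$;
- (b) if $D^j$ is available and $j\in S$, then $S^j$ is available.

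Since $D^j\subseteq S$ implies $S^j=D^j$, these claims show that the unavailable cells $S^j$ with $j<m$ are exactly the unavailable cells $D^j$ that meet $S$. This gives the required equivalence.

Both claims hold for $S=D$. Assume them for $S$ and delete a sink $i\notin F(D)$, which is then free in $S\setminus m$. An unavailable $D^j\subseteq S$ avoids $i$ and is a cell, so (a) persists. For a surviving $j<m$, the cell $S^j$ becomes $C_j(S^j\setminus i)$. If $i\notin S^j$, nothing changes. Otherwise this is a free step from $S^j$, because $(S^j)^k=S^k$. The induction hypothesis for the top $j$ gives (b). ∎

**Lemma 4.3.** *If $T$ is available, then $q_T$ is derivable. If $i$ is free in $S$, then $q(i\mid S)$ is derivable. Both are obtained from the $q_D$ by (1) and (2).*

*Proof.* We use induction on the largest vertex. For a free step from $S$, the first identity of (2) with $j=m$ expresses the new conditional through $q_S$ and $q(i\mid S\setminus m)$. With Lemma 4.2 this proves the first claim.

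For the second, let $j=\max S$. If $i=j$, then $q(i\mid S)=q_{S^j}$. Otherwise $i$ is free in $S\setminus j$. If $i\notin S^j$, then $q(i\mid S)=q(i\mid S\setminus j)$ by (1). If $i\in S^j$, then $S^j$ is available and (2) applies. ∎

We turn to necessity. The first step is a version of the downward extension argument of [4].

**Lemma 4.4.** *If $P(y\mid\mathrm{do}(x))$ is identifiable, then so is $q_{A^j}$ for every $j\in A$. The same holds for smooth identifiability.*

*Proof.* Fix the state spaces. Enlarge each $i\in A$ by a finite-valued message $\mu_i$, which the original mechanisms ignore. With probability $1-\eta$, the message lists $v_i$ and the messages of the parents of $i$ in $A$. With probability $\eta$ it is uniformly random. For $\eta>0$ this turns each model into a model, and it multiplies each $q_D$ by a fixed kernel.

Under $\mathrm{do}(x)$, the distribution of $\mu_Y$ is a fixed linear image of $Q[A]$. For $\eta=0$ this linear map is injective, because every vertex of $A$ has a directed path in $A$ to $Y$. It remains injective for some $\eta>0$. Thus $Q[A]$ is a fixed linear function of the effect in the enlarged model. Each $q_{A^j}$ is a ratio of marginals of $Q[A]$, and both claims follow. ∎

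From now on each vertex takes values in a set $\Omega_i=\{-1,1\}^{r_i}$ with $r_i\ge1$. We call its coordinates *signs*. A *system* is any collection of positive functions $(Q[S])_{S\subseteq V}$ satisfying (Q1)–(Q3). Identities (1) and (2) hold in every system. Put $\widetilde Q[S]=Q[S]\prod_{i\in S}|\Omega_i|$. The *uniform* system has $\widetilde Q[S]=1$ for all $S$.

**Lemma 4.5.** *For fixed state spaces, every system sufficiently close to the uniform one is the system of a model.*

The proof is in Appendix A. The lemma is an interventional counterpart of Evans's theorem on the dimension of marginal models [14], which also uses perturbations of the uniform distribution.

Kivva, Novik and Kiyavash [12] exclude a derivation in their example by examining the inputs near a degenerate model. We develop this idea into a construction for every unavailable cell.

A *family* is a system that depends smoothly on parameters $t=(t_1,\dots,t_d)$ near $0$ and is uniform at $t=0$. We allow $d=0$. Its *height* is at most $m$ if no $Q[S]$ depends on the value of a vertex larger than $m$. In that case (Q2) gives $\widetilde Q[S]=\widetilde Q[S_{\le m}]$.

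For a family, let $\mathcal B$ be the algebra of functions of $t$ of the form $\Phi((q_D)_{D\in\mathcal D})$, where $\Phi$ is smooth near the uniform values. Put
$$[t]=t_1\cdots t_d,\qquad \lambda(g)=\partial_1\cdots\partial_d\,g(0).$$
A smooth function $g(t)$ is *null* if $\lambda(bg)=0$ for all $b\in\mathcal B$. A function of $(t,v)$ is null if it is null for each $v$.

**Definition 4.1** (Witness). A *witness* for a cell $T$ with top $m$ is a family of height at most $m$ in which the constant $1$ is null, together with a function $h$ of $v_T$ alone such that
$$\sum_{v_i}h\,q(i\mid T)=[t]\qquad\text{for every sink }i\text{ of }T.\tag{3}$$

**Lemma 4.6.** *Every unavailable cell has a witness.*

The proof is in Appendix B.

*Proof of Theorem 3.1.* Conditions 1 and 2 are equivalent by Lemma 4.1. Since $P(y\mid\mathrm{do}(x))=\sum_{v_{A\setminus Y}}Q[A]$, condition 1 implies 3 by (1) and Lemma 4.3. We have already noted that 3 implies 4.

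Suppose that 4 holds and that $T=A^j$ is unavailable. By Lemma 4.4, $q_T$ is smoothly identifiable. Take a witness for $T$. For small $t$ it is the system of a model by Lemma 4.5, so the entries of $q_T$ lie in $\mathcal B$. By (3), $[t]\in\mathcal B$. But $\lambda([t])=1$, which contradicts the nullity of $1$. Hence 4 implies 1.

For each pair $D,D'\in\mathcal D$, line 2 runs at most one loop from $D'$, namely for $D^j$ with $j=\max D'$. Line 3 runs at most $N$ further loops. Each loop has at most $n$ steps of cost $O(n+e)$, which gives the time bound.

To write the derivation, we carry along each loop the conditional $q_S$ and those $q_{S^j}$ for which $D^j$ is available. Their initial values come from the inputs and from earlier loops. When $i$ is deleted, we apply (2) to $S_{\le j}$ for those $j>i$ with $i\in S^j$, in increasing order. By the proof of Lemma 4.2 all the needed conditionals are present, and this updates them. Each step thus takes at most $n$ applications of (2), provided intermediate results are stored and reused. ∎

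Theorem 3.2 is proved in Appendix C.

## 5. Discussion

Theorem 3.1 settles which surrogate outcome queries do-calculus can answer. Its time bound is polynomial in the size of the graph and the number of distributions supplied. A pair $(Z_k,W_k)$ stands for $2^{|Z_k|}-1$ distributions, and each of them is counted.

Identifiability cannot be added to the equivalent conditions in general, even when the only inputs are $P(v)$ and one experiment. Consider the graph with the following edges, for $k=1,2$:
$$B_1\to L_2,\quad B_2\to L_1,\quad X\to L_k\to M\to W_k\to Y,\quad X\to Y,$$
$$X\leftrightarrow L_k\leftrightarrow W_k\leftrightarrow B_k\leftrightarrow Y,\qquad X\leftrightarrow Y.$$
Take the single pair $(X,\{W_1,W_2,Y\})$ and the effect $P(y\mid\mathrm{do}(x,w_1,w_2))=Q[Y]$. The experimental input cells are $K_k=\{L_k,B_k,W_k\}$ and $D=K_1\cup K_2\cup\{Y\}$.

The cells $\{L_k\}$ are unavailable because of the obstructions $\{X,L_k\}$. The sinks of $D$ are $L_1$, $L_2$ and $Y$, so $D$ itself obstructs $\{Y\}$. The observational cell contains the obstruction $\{X,Y\}$. By Theorem 3.1 the effect is not derivable.

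It is nevertheless identifiable, by an exchange argument like that of [12]. Take two models with the same inputs and systems $Q$ and $Q'$. The functions $q_D$ and $\rho_k=q_{K_k}P(b_k)$ are common to both, and $Q[K_k]=\rho_kQ[L_k]$. Summing $Q[D]$ over $l_1$ and then $b_2$, and dividing by $Q[L_2]$, gives
$$\sum_{l_1,b_2}q_D\,\rho_1\rho_2\,Q[L_1]=Q[\{B_1,W_1,Y\}]\sum_{b_2}\rho_2 .$$
Multiplying by $Q'[L_2]$ and summing over $l_2$ and then $b_1$ gives
$$\sum_{l_1,l_2,b_1,b_2}q_D\,\rho_1\rho_2\,Q[L_1]\,Q'[L_2]=Q[Y]\,Q[W_1]\,Q'[W_2].$$
If we exchange both the indices and the models, the left side is unchanged and the right side becomes $Q'[Y]\,Q'[W_2]\,Q[W_1]$. Hence $Q[Y]=Q'[Y]$.

Thus do-calculus is incomplete for surrogate outcome identifiability, and a failed search does not by itself establish non-identifiability. We do not characterize the effects that are identifiable but have no smooth formula. By Theorem 3.2, they can occur in a surrogate outcome query only when some c-component contains at least two experimental input cells.

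## Appendix A

Let $\mathrm{av}_i$ denote uniform averaging over $v_i$. Then (Q2) reads $\mathrm{av}_i\widetilde Q[S]=\widetilde Q[S\setminus i]$.

*Proof of Lemma 4.5.* A *packing* of $S$ is a possibly empty collection of disjoint cells contained in $S$. Define functions $c_K$ for the cells $K$, in order of increasing size, by requiring
$$\widetilde Q[S]=\sum_{\mathcal P\text{ packing of }S}\ \prod_{K\in\mathcal P}c_K\tag{4}$$
whenever $S$ is a cell. Both sides factor over c-components, so (4) holds for every $S$. Each $c_K$ depends only on $v_{\mathrm{Pa}(K)}$ and tends to zero as the system tends to the uniform one.

We claim that $\mathrm{av}_ic_K=0$ for every sink $i$ of $K$. Apply $\mathrm{av}_i$ to (4) with $S=K$. The left side becomes $\widetilde Q[K\setminus i]$, and the packings that do not cover $i$ contribute exactly this. If a packing covers $i$ by a smaller cell, only the factor of that cell depends on $v_i$, and its average vanishes by induction. The only remaining term is $\mathrm{av}_ic_K$, which is therefore zero.

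Expand each $c_K$ in squarefree monomials in the signs. Index all the resulting terms $a_\gamma\chi_\gamma$ by $\gamma$, and let $K_\gamma$ be the cell of the term. By the claim, $\chi_\gamma$ contains a sign of every sink of $K_\gamma$.

We factor $\chi_\gamma=\prod_{i\in K_\gamma}\chi_{\gamma,i}$ as follows. Each $i\in K_\gamma$ receives its own signs. The signs of a vertex outside $K_\gamma$ go to one of its children in $K_\gamma$. If $i\in K_\gamma$ has no sign in $\chi_\gamma$, it is not a sink, and we give one sign of $i$ both to $i$ and to a child of $i$ in $K_\gamma$. Now $\chi_{\gamma,i}$ depends only on $v_{\mathrm{Pa}(i)}$, and $\mathrm{av}_i\chi_{\gamma,i}=0$.

For each $\gamma$ choose a bidirected spanning tree of $K_\gamma$. Put an independent fair sign on each tree edge, as part of the latent variable of that edge. Let $u_{\gamma,i}$ be the product of these signs over the tree edges at $i$. Choose numbers $a_{\gamma,i}$ with product $a_\gamma$ and with $|a_{\gamma,i}|=|a_\gamma|^{1/|K_\gamma|}$. Define
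$$P(v_i\mid v_{\mathrm{Pa}(i)\setminus i},u)=\frac1{|\Omega_i|}\Big(1+\sum_{\gamma:\,i\in K_\gamma}a_{\gamma,i}\,\chi_{\gamma,i}\,u_{\gamma,i}\Big).$$
These kernels sum to one, and they are positive near the uniform system.

Multiply the kernels over $i\in S$, expand, and take the expectation over $u$. A term survives only if, for each $\gamma$, every tree edge has both or neither of its ends selecting $\gamma$. Hence $\gamma$ is selected by all of $K_\gamma$ or by no vertex. The surviving terms give the right side of (4), so the model has the prescribed system. ∎

## Appendix B

We first describe two ways of building families.

**Products.** Given families with separate parameters and signs, multiply their functions $Q[S]$. The result is a family whose conditionals are the products of those of the factors. Products of models are a familiar device in non-identifiability proofs; see for example [16]. We use two facts.

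- **(N1)** A sum of null functions with coefficients in $\mathcal B$ is null.
- **(N2)** If $g$ is null in one factor and $g'$ is a smooth function of the parameters of the other factors, then $gg'$ is null in the product.

The first is immediate. For the second, Taylor's theorem lets us replace $b$ in $\lambda(bgg')$ by a polynomial in the input entries. Such a polynomial is a sum of products $b_1b_2$, where $b_1$ belongs to the algebra of the chosen factor and $b_2$ depends only on the other parameters. The derivative $\lambda(b_1g\cdot b_2g')$ factors, and its first factor is zero.

**Extensions.** Take a family of height less than $m$. For a set $S$ with largest vertex $m$ and a sink $i\ne m$ of $S$, put
$$E_i^Sg=\sum_{v_i}q(i\mid S\setminus m)\,g .$$
A *profile* assigns to each such $S$ a smooth function $f_S(t,v_{\mathrm{Pa}(S)\setminus m})$ such that
$$f_S=f_{C_m(S)},\qquad E_i^Sf_S=f_{S\setminus i}\quad\text{for every sink }i\ne m\text{ of }S.\tag{5}$$
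Profiles are closed under linear combinations with coefficients depending smoothly on $t$ alone. They remain profiles when the family is multiplied by another of height less than $m$.

Given a profile, a sign $\xi_m$ of $m$ and a new parameter $\varepsilon$, set
$$Q'[S]=Q[S]\,\big(1+\varepsilon\,\xi_m f_{S_{\le m}}\big)\ \text{ if }m\in S,\qquad Q'[S]=Q[S]\ \text{ otherwise}.\tag{6}$$
This is a family of height at most $m$. Property (Q1) is clear, and (Q3) follows from the first part of (5). Property (Q2) is immediate for $i>m$, follows from $\mathrm{av}_m\xi_m=0$ for $i=m$, and follows from the second part of (5) for $i<m$. For a cell $D$ with top $m$,
$$q'_D=(1+\varepsilon\,\xi_mf_D)/|\Omega_m|,\tag{7}$$
and $q'_D=q_D$ for all other cells.

We also need a way to change a profile. Let $S$ be a cell with top $m$, and let $\varphi(t,v_{\mathrm{Pa}(S)\setminus m})$ be smooth with $E_i^S\varphi=0$ for all sinks $i\neq m$ of $S$. Then
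$$\varphi_R=\varphi\,\frac{Q[S\setminus m]\,Q[R\setminus S]}{Q[R\setminus m]}\ \text{ if }S\subseteq R,\qquad\varphi_R=0\ \text{ otherwise}\tag{8}$$
is a profile with $\varphi_S=\varphi$. The first part of (5) follows from (Q3). For the second, let $i\ne m$ be a sink of $R\supseteq S$. If $i\in S$, then $Q[R\setminus S]$ does not depend on $v_i$, and the numerator sums to zero over $v_i$. If $i\notin S$, then $Q[R\setminus S]$ is the only factor of the numerator that depends on $v_i$, and (Q2) applies.

*Proof of Lemma 4.6.* We use induction on the top $m$ of the unavailable cell $T$. The aim is a profile in which $f_T$ contains the product of all parameters while every input is null.

Start with the uniform family with no parameters and one sign $\xi_i$ at each vertex. Let $\chi$ be the product of the $\xi_i$ over the sinks $i\ne m$ of $T$. Setting $f_R=\chi$ for $T\subseteq R$, and $f_R=0$ otherwise, gives a profile.

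We process the available cells $S\supsetneq T$ with top $m$ in order of increasing size. At each stage we multiply the family by further families of height less than $m$ and modify the profile. We maintain three properties:

- (a) $f_R=0$ unless $T\subseteq R$;
- (b) $f_T=[t]\chi$;
- (c) $f_R$ is null for every processed cell $R$.

Let $S$ be the next cell, and write $E_i=E_i^S$. Divide the sinks of $S$ other than $m$ into the set $I$ of those free in $S\setminus m$ and the remaining set $J$.

**The free sinks.** For $i\in I$ we have $E_if_S=f_{C_m(S\setminus i)}$. The cell $C_m(S\setminus i)$ is available by Lemma 4.2, so it is not $T$. It either fails to contain $T$ or has been processed. Hence $E_if_S$ is null.

Put $p=Q[S\setminus m]$ and
$$g=\frac1p\Big(\prod_{i\in I}(1-\mathrm{av}_i)\Big)(p\,f_S).$$
The averaging operators commute and are idempotent, and $\mathrm{av}_i(pf)=(\mathrm{av}_ip)\,E_if$ for every function $f$. Thus $E_ig=0$ for $i\in I$.

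Expanding the product shows that $(f_S-g)(v)$ is a linear combination of values of the functions $E_if_S$, $i\in I$. The coefficients are constant multiples of ratios $p(v')/p(v)$, where $v'$ and $v$ differ only on $I$. Changing one vertex at a time, as in Brook's lemma [15], writes each ratio as a product of ratios of entries of the $q(i\mid S\setminus m)$, $i\in I$. These lie in $\mathcal B$ by Lemma 4.3. By (N1), $f_S-g$ is null.

**The other sinks.** Each $j\in J$ lies in an unavailable cell $S^k$ with $k<m$, and is a sink of that cell. Take a separate copy of a witness for it, with function $h_j$ and parameter product $s_j$. This witness has height at most $k$, so in it $q(j\mid S\setminus m)=q(j\mid S^k)$. By (3), $E_jh_j=s_j$.

Multiply the current family by all these witnesses, and put
$$s=\prod_{j\in J}s_j,\qquad\psi=\prod_{j\in J}(s_j-h_j),\qquad\varphi=\psi g .$$
The operators $E_i$ act factor by factor, so $E_i\varphi=0$ for every $i\in I\cup J$. Using (8), replace the profile by $s f_R-\varphi_R$.

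Property (a) persists because $T\subseteq S$. Property (b) persists because $S\not\subseteq T$. No previously processed cell contains $S$, so its function is only multiplied by $s$ and stays null by (N2). At $S$ the new function is
$$s\,(f_S-g)+(s-\psi)\,g .$$
The first term is null by (N2). When $s-\psi$ is expanded, every term contains some $h_j$ in place of $s_j$. Such a term, multiplied by $g$, does not depend on the parameters of the $j$th witness. Since $1$ is null in that witness, the term is null by (N2). This proves (c).

**The last step.** Every input cell $D$ is available and hence differs from $T$. Once all cells are processed, (a) and (c) show that $f_D$ is null for every input cell with top $m$.

Extend the family by (6). For a smooth function $b$ of the new inputs, (7) and the chain rule express $\partial_\varepsilon b|_{\varepsilon=0}$ as a combination of values of these $f_D$ with coefficients in $\mathcal B$. Therefore $\lambda(\partial_\varepsilon b|_{\varepsilon=0})=0$, which says that $1$ is null in the extended family.

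Finally put $h=\xi_m\chi$, so that $Q'[T]=Q[T](1+\varepsilon[t]h)$. The function $Q[T]$ does not depend on the signs $\xi_i$, while $h$ contains $\xi_i$ for every sink $i$ of $T$. As $h^2=1$, each such sink satisfies
$$\sum_{v_i}Q'[T]=Q[T\setminus i],\qquad\sum_{v_i}h\,Q'[T]=\varepsilon[t]\,Q[T\setminus i].$$
The ratio of these sums is the product of all parameters, which is (3). ∎

## Appendix C

*Proof of Theorem 3.2.* By Theorem 3.1 and Lemma 4.4, it suffices to show that $q_T$ is not identifiable when $T$ is unavailable. Let $m$ be the top of $T$.

For a cell $K$, write $K\preceq S$ if $K\subseteq S$ and no cell $R$ with $K\subsetneq R\subseteq S$ has all its sinks in $K$. This relation has the following properties.

- It is unaffected by deleting from $S$ a sink outside $K$, or by passing to the c-component of $S$ that contains $K$.
- If $K\preceq S$ and $K\subseteq S'\subseteq S$, then $K\preceq S'$.
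- If $K\preceq K'\preceq S$, then $K\preceq S$. Indeed, let $R$ be a cell with $K\subseteq R\subseteq S$ and sinks in $K$. The cell $R\cup K'$ has its sinks in $K'$, so $R\subseteq K'$ and then $R=K$.

Since $P(v)\in\mathcal I$, each $V^k$ is an input cell with $F(V^k)=\emptyset$. For a cell $K$ with top $k$, the relations $K\preceq V$ and $K\preceq V^k$ are equivalent, and they imply that $K$ is available.

Give each vertex two signs. For a cell $K$, let $\chi_K$ be the product of the first signs of its sinks. By the first property,
$$\widetilde Q[S]=1+s\,\chi_K\,\mathbf 1[K\preceq S]\tag{9}$$
is a family with parameter $s$. An input $q_D$ depends on $s$ only if $D$ has the same top as $K$ and $K\preceq D$.

If no input cell $D$ with top $m$ satisfies $T\preceq D$, take $K=T$ in (9). The inputs are constant in $s$ and $q_T$ is not. Lemma 4.5 then gives the two required models.

Otherwise let $T\preceq D$ for an input cell $D$ with top $m$. As $T$ is unavailable, $D\ne V^m$. So $D$ is the only additional input cell in its c-component of $G$. Moreover, an obstruction for $T$ in $D$ must have a sink $i\in F(D)\setminus T$.

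Let $K=C_i(D\setminus m)$. It contains an unavailable cell $D^j$, and $D^j\preceq K$. By transitivity, $K\not\preceq V$. The only input cell with the same top as $K$ is the observational one. Hence the family (9) for this $K$ has height less than $m$ and inputs that are constant in $s$.

The set $T\cup K$ is a cell, because a bidirected edge joins $K$ to $m$. Let $R$ be the union of all cells in $D$ that contain $T\cup K$ and have their sinks in $T\cup K$. Then $R$ is the largest such cell, so $R\preceq D$. We also have $T\preceq R$, $K\preceq R$ and $R\ne T$.

Let $\chi'$ be the product of the second signs of the sinks of $T$ other than $m$, and define
$$f_S=s\,\chi'\,\mathbf 1[T\preceq S]+(\chi_K-s)\,\chi'\,\mathbf 1[R\preceq S].$$
Each summand satisfies (5). Passing to the c-component of $m$ changes neither summand. Deleting a sink outside $T$ leaves the first unchanged, and deleting a sink outside $R$ leaves the second unchanged. For a sink $l\neq m$ of $S$ in $T$, the factor $\chi'$ makes $E^S_l$ of both summands vanish. The remaining case is a sink $l\in R\setminus T$ with $R\preceq S$. Then $l$ is a sink of $K$ and $K\preceq S\setminus m$, so $E_l^S\chi_K=s$ and the second summand again has expectation zero.

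This profile has $f_{V^m}=0$, $f_D=\chi_K\chi'$ and $f_T=s\chi'$. Extend by (6) with a fixed small $\varepsilon\ne0$. By (7), all inputs are constant in $s$, whereas $q_T$ is not. Lemma 4.5 completes the proof. ∎
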